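# Sharp thresholds for testing the width of an enclosure without computing its local bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enclosure algorithms in multi-objective optimization stop once the width of the enclosure is small. They read off the width from lists of local lower and upper bounds, which can be exponentially longer than the list of the $K$ update points that define them. We ask how accurately the width can be tested from the update points alone when the number $p$ of objectives is part of the input. Assume, as holds for the usual global bounds, that no upper update point strictly dominates a lower one. Then the width can be tested up to the factor 3 with $p\,K^{O(\log^2K)}$ operations, and up to the factor 2 with $K^{O(\sqrt{p\log p})}$ operations. Under the Exponential Time Hypothesis both factors are optimal: no constant below 3 is achievable in quasi-polynomial time, and no constant below 2 in time $K^{o(p)}$. Without the dominance assumption, which can fail for the patches of the HyPaD algorithm, the second lower bound holds for every constant factor. As an application, we compute enclosures of prescribed width that have at most one bound per solved subproblem.

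**Key Words:** multi-objective optimization, enclosure, local upper bounds, monotone dualization, hardness of approximation

**Mathematics subject classifications (MSC 2020):** 90C29, 90C60, 68Q17, 90C11

## 1 Introduction

When several objectives are minimized at once, the nondominated set can rarely be computed exactly. A solution method then needs a certificate that its approximation is good enough. We study the cost of checking such a certificate. Our setting is that of Eichfelder and Warnow [7], who consider

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad x\in X_C\times X_I. \tag{MOMICP}$$

Here the $p\ge2$ components of $f$ and the components of $g$ are convex and continuously differentiable, $X_C$ is a box, and $X_I$ is the set of integer points of a box.

An enclosure is a union of boxes that covers the nondominated set. Its width is the largest value of the shortest edge length of these boxes [6]. We refer to [5] for a survey and to [16] for relations to other quality measures. The hybrid patch decomposition algorithm HyPaD from [7] builds an enclosure from two finite sets of update points. The set $N^1$ consists of attainable points, and $N^2$ consists of points that no attainable point strictly dominates. The algorithm stores all local upper bounds given $N^1$ and all local lower bounds given $N^2$. It searches these two lists to evaluate its stopping criterion and to select the next box.

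For fixed $p$, a set of $K$ points can have $\Theta(K^{\lfloor p/2\rfloor})$ local upper bounds [11, 12]. For growing $p$, already $p/2$ points can have $2^{p/2}$ of them. The bookkeeping can therefore be exponential even if only few subproblems have been solved. This raises the question whether the lists are needed at all. *Can the width be tested, and a wide box be found, directly from the update points?*

The closest earlier work concerns the question whether the width is zero. After replacing coordinates by their ranks, this is a monotone dualization problem. Fredman and Khachiyan [8] solved the Boolean case in quasi-polynomial time, and Boros et al. [2] extended this to integer boxes. Recently, polynomial algorithms were ruled out under the Exponential Time Hypothesis (ETH) [13], and a matching algorithm for the Boolean case was given in [17].

These algorithms require that no point of $N^1$ strictly dominates a point of $N^2$. We call such a pair *compatible*. Comparing the width with some $\varepsilon>0$ amounts to shifting $N^1$ downwards by $\varepsilon$, which destroys compatibility. To the best of our knowledge, the complexity of this comparison has not been studied.

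We show that it changes at two thresholds. A $\rho$-test either certifies that the width is below $\varepsilon$ or finds a box whose shortest edge has length at least $\varepsilon/\rho$. For compatible pairs and constant $\rho$ we obtain the following running times.

| Factor | Achievable | Impossible under ETH |
|---|---|---|
| $1\le\rho<2$ | $K^{O(p)}$ (enumeration) | $K^{o(p)}$ (Theorem 5.2) |
| $2\le\rho<3$ | $K^{O(\sqrt{p\log p})}$ (Theorem 4.2) | quasi-polynomial (Theorem 5.6) |
| $\rho\ge3$ | $p\,K^{O(\log^2K)}$ (Theorem 4.1) | polynomial (Corollary 5.3, using [13]) |

The main result is the threshold at 3. For the algorithm, we apply the splitting rule of [8] to two translates of a search box at the same time. For the lower bound, we combine the PCP theorem with a matrix whose rows and whose columns each encode the same hard problem.

The results also separate the two levels of HyPaD. Its global stopping criterion concerns a compatible pair. Its criterion for deactivating a patch, i.e., a subproblem with fixed integer variables, in general does not. Without compatibility, a $\rho$-test is NP-hard for every constant $\rho$.

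Section 2 fixes the notation, and Section 3 expresses the width in terms of the update points. The two tests are presented in Section 4, and the optimality of their factors is proved in Section 5. In Section 6 we use the tests to compute an enclosure.

## 2 Notations and Definitions

We write $[p]:=\{1,\dots,p\}$ and $e:=(1,\dots,1)^\top$, and $\log$ denotes the binary logarithm. Inequalities between vectors hold componentwise. In particular, $a\not<b$ means that $a_i\ge b_i$ for some $i$. We set $[l,u]:=\{y\mid l\le y\le u\}$ and $s(l,u):=\min_i(u_i-l_i)$.

The feasible set $S$ of (MOMICP) is assumed to be nonempty. The nondominated set $\mathcal N$ consists of the minimal elements of $f(S)$. As in [7], a box $B=[z,Z]$ with $f(S)\subseteq\operatorname{int}(B)$ is given.

Running times count arithmetic operations and comparisons. For rational input, all numbers in our tests have polynomial encoding length. A running time is quasi-polynomial if it is $2^{(\log n)^{O(1)}}$ for inputs of size $n$. ETH states that 3-SAT with $n$ variables cannot be solved in time $2^{cn}$ for some $c>0$ [9].

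We use the following classical fact twice, see [10].

**Lemma 2.1** *Consider a finite family of Boolean clauses $C$, each with $|C|$ literals on distinct variables. If $\sum_C2^{-|C|}<1$, then an assignment satisfying all clauses can be found in time polynomial in their total length.*

*Proof.* The sum is the expected number of clauses violated by a uniformly random assignment. Fix the variables one at a time without increasing the conditional expectation. At the end, fewer than one clause is violated. □

## 3 Width of an enclosure

Finite sets $L,U\subseteq\mathbb R^p$ define an *enclosure* if $\mathcal N\subseteq(L+\mathbb R^p_+)\cap(U-\mathbb R^p_+)$. Its *width* is $\max\{s(l,u)\mid l\in L,\ u\in U\}$. Pairs with $l\not\le u$ do not affect this maximum.

Let $N^1,N^2\subseteq\operatorname{int}(B)$ be finite and $K:=\max\{2,|N^1|+|N^2|\}$. We define

$$\mathcal U:=\{v\in B\mid a\not<v\text{ for all }a\in N^1\},\qquad \mathcal L:=\{v\in B\mid v\not<b\text{ for all }b\in N^2\}.$$

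Within $B$, the set $\mathcal U$ is closed downwards and $\mathcal L$ is closed upwards. By [12, Proposition 2.6], the local upper bound set $U(N^1)$ consists of the maximal elements of $\mathcal U$. Symmetrically, the local lower bound set $L(N^2)$ consists of the minimal elements of $\mathcal L$. Redundant update points change neither set, so we do not require $N^1$ and $N^2$ to be stable. We put

$$w:=\max\{s(l,u)\mid l\in L(N^2),\ u\in U(N^1)\}.$$

To see that the lists can be long, let $p$ be even and $B=[0,3]^p$. For $j\in[p/2]$, let the $j$-th point of $N^1$ have the entry 2 in positions $2j-1$ and $2j$, and the entry 1 elsewhere. Then all $2^{p/2}$ vectors with one 2 and one 3 in each of these pairs of positions are local upper bounds.

**Definition 3.1** *The pair $(N^1,N^2)$ is called compatible if $a\not<b$ for all $a\in N^1$ and $b\in N^2$.*

According to [7, Lemma 3.4 and Remark 3.5], the sets $L(N^2)$ and $U(N^1)$ define an enclosure if

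$$N^1\subseteq f(S)\quad\text{and}\quad N^2\cap(f(S)+\operatorname{int}(\mathbb R^p_+))=\emptyset. \tag{3.1}$$

Condition (3.1) implies compatibility. Conversely, every compatible pair with $N^1\ne\emptyset$ satisfies (3.1) for some instance of (MOMICP). It suffices to let binary variables select one point of $N^1$, so that $f(S)=N^1$. Hence compatibility is all that (3.1) says about the update points.

**Definition 3.2** *Let $\rho\ge1$. A $\rho$-test is a deterministic algorithm that receives $B$, $N^1$, $N^2$ and $\varepsilon>0$. It either returns $l\in L(N^2)$ and $u\in U(N^1)$ with $s(l,u)\ge\varepsilon/\rho$, or it correctly reports that $w<\varepsilon$.*

The next lemma allows us to work without the lists.

**Lemma 3.3** *Let $h>0$. Then $w\ge h$ if and only if there exists $v\in\mathcal L$ with $v+he\in\mathcal U$. From such a point, bounds $l\in L(N^2)$ and $u\in U(N^1)$ with $s(l,u)\ge h$ can be computed with $O(pK)$ operations.*

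*Proof.* If two local bounds satisfy $s(l,u)\ge h$, take $v=l$.

Conversely, start with $u:=v+he$. For $i=1,\dots,p$, replace $u_i$ by

$$\min\big(\{Z_i\}\cup\{a_i\mid a\in N^1,\ a_j<u_j\text{ for all }j\ne i\}\big).$$

This does not decrease $u_i$ and keeps $u$ in $\mathcal U$. Afterwards $u_i$ cannot be increased within $\mathcal U$, and this remains true when other components grow. Thus the final $u$ is maximal. Each step takes $O(K)$ operations if we maintain, for each $a$, the number of indices $j$ with $a_j\ge u_j$. A minimal $l\le v$ is found symmetrically. □

The proof shows that each component $l_i$ of a local lower bound equals $z_i$ or some $b_i$, and analogously for local upper bounds. Trying all $(K+1)^p$ candidates for $l$ gives a 1-test with $K^{O(p)}$ operations. Moreover, $w$ is one of at most $p(K+1)^2$ known differences. If $w>0$, running a $\rho$-test for each positive difference yields a box with $s(l,u)\ge w/\rho$.

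## 4 Testing the width

In this section $(N^1,N^2)$ is compatible. We assume $z\le Z-\varepsilon e$, since otherwise $w<\varepsilon$, and set $Q_0:=[z,Z-\varepsilon e]$. A point $y\in Q_0$ is called a *witness* if $y\in\mathcal L$ and $y+\varepsilon e\in\mathcal U$. By Lemma 3.3, a witness exists if and only if $w\ge\varepsilon$.

We begin with the factor 3 and put $h:=\varepsilon/3$. The idea is to cut the segment from $y$ to $y+\varepsilon e$ into three parts and to examine only the two inner division points. For a box $Q=[\alpha,\beta]\subseteq Q_0$ and $j\in\{1,2\}$, the update points relevant to the translate $Q+jhe$ are

$$N^1_j(Q):=\{a\in N^1\mid a<\beta+jhe\},\qquad N^2_j(Q):=\{b\in N^2\mid b>\alpha+jhe\}. \tag{4.1}$$

These sets can only shrink when $Q$ shrinks. For $a\in N^1_2(Q)$ and $b\in N^2_1(Q)$ let

$$I(a):=\{i\in[p]\mid a_i\ge\alpha_i+2h\},\qquad J(b):=\{i\in[p]\mid b_i\le\beta_i+h\}.$$

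Suppose that all these index sets have more than $\log K$ elements. Shorten each to $\lfloor\log K\rfloor+1$ elements and apply Lemma 2.1, with one variable per component. This yields a vertex $y$ of $Q$ such that

$$\begin{aligned}&\text{each }a\in N^1_2(Q)\text{ has some }i\in I(a)\text{ with }y_i=\alpha_i,\\ &\text{each }b\in N^2_1(Q)\text{ has some }i\in J(b)\text{ with }y_i=\beta_i.\end{aligned} \tag{4.2}$$

If instead some index set is small, we use it to split $Q$. This alternative between long clauses and a frequent index is the one behind Algorithm A of [8].

**Algorithm 1** Search for a box with shortest edge length at least $h=\varepsilon/3$

```
Input:  Compatible pair (N¹, N²), number h > 0, box Q = [α, β] ⊆ Q₀
Output: Point v ∈ 𝓛 with v + he ∈ 𝓤, or "fail"
 1: procedure Search(Q)
 2:     if β ∉ 𝓛 or α + 3he ∉ 𝓤 then return "fail"
 3:     if N¹₁(Q) = ∅ then return β
 4:     if N²₂(Q) = ∅ then return α + 2he
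 5:     if some a ∈ N¹₂(Q) has |I(a)| ≤ log K then
 6:         Select i ∈ I(a) maximizing |{b ∈ N²₂(Q) : bᵢ ≤ aᵢ}|, set θ = aᵢ − 2h
 7:     else if some b ∈ N²₁(Q) has |J(b)| ≤ log K then
 8:         Select i ∈ J(b) maximizing |{a ∈ N¹₁(Q) : aᵢ ≥ bᵢ}|, set θ = bᵢ − h
 9:     else
10:         Compute a vertex y of Q with (4.2) and return y + he
11:     end if
12:     Call Search on Q⁻ = {y ∈ Q : yᵢ ≤ θ} and on Q⁺ = {y ∈ Q : yᵢ ≥ θ}
13:     return a point found by one of the two calls, or "fail" if both fail
14: end procedure
```

**Theorem 4.1** *For compatible pairs there is a 3-test that uses $p\,K^{O(\log^2K)}$ operations and polynomial memory.*

*Proof.* We call Search$(Q_0)$. If it returns a point, we apply Lemma 3.3. Otherwise we report $w<\varepsilon$.

First, we show that the splits are well defined and make progress. Consider line 6 and let $b\in N^2_2(Q)$. This set is nonempty by line 4. Compatibility gives an index $j$ with $a_j\ge b_j>\alpha_j+2h$, so $j\in I(a)$. Hence the selected index $i$ satisfies $b_i\le a_i$ for at least a $1/\log K$ fraction of the points $b\in N^2_2(Q)$. Also $\alpha_i\le\theta<\beta_i$. Since $\theta+2h=a_i$, none of these points belongs to $N^2_2(Q^+)$, and $a\notin N^1_2(Q^-)$.

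In line 8, every point $a$ of the nonempty set $N^1_1(Q)$ has an index $j$ with $b_j\le a_j<\beta_j+h$, so $j\in J(b)$. We have $\alpha_i<\theta\le\beta_i$ and $\theta+h=b_i$. Therefore at least a $1/\log K$ fraction of $N^1_1(Q)$ is missing from $N^1_1(Q^-)$, and $b\notin N^2_1(Q^+)$.

Thus every split has a *slow* child, for which $|N^1_2|+|N^2_1|$ decreases by at least one. It also has a *fast* child, for which $|N^1_1|\,|N^2_2|$ is multiplied by at most $1-1/\log K$. This product is at most $K^2$ initially and at least 1 whenever a split occurs. A path in the recursion tree therefore has at most $K$ slow steps and at most $F:=1+\lfloor2\ln K\log K\rfloor$ fast steps.

A node is determined by the lengths of the at most $F+1$ runs of slow steps on its path. Hence there are at most $(K+2)^{F+1}=K^{O(\log^2K)}$ nodes. Each takes $p\,K^{O(1)}$ operations, and the recursion depth is at most $K+F$.

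Next, we check the returned points. All points involved lie in $B$, because $Q\subseteq Q_0$.

- In line 3 we have $\beta\in\mathcal L$ by line 2, and $\beta+he\in\mathcal U$ since $N^1_1(Q)=\emptyset$.
- In line 4 we have $\alpha+2he\in\mathcal L$ since $N^2_2(Q)=\emptyset$, and $\alpha+3he\in\mathcal U$ by line 2.
- In line 10, a point $a\in N^1$ with $a<y+2he$ would belong to $N^1_2(Q)$ and contradict (4.2). A point $b\in N^2$ with $b>y+he$ would belong to $N^2_1(Q)$ and contradict (4.2) as well. Thus $y+he\in\mathcal L$ and $y+2he\in\mathcal U$.

Finally, suppose that $Q$ contains a witness $y$. Then $\beta\ge y$ lies in $\mathcal L$, and $\alpha+3he\le y+\varepsilon e$ lies in $\mathcal U$. So the call does not fail in line 2. If it splits $Q$, one of the children contains $y$. By induction on the finite tree, the call returns a point. Hence a failure of Search$(Q_0)$ implies $w<\varepsilon$. □

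With only one division point, we lose the exit in line 10. We then have to split until one of two sets is empty, and for this a more balanced rule is better.

**Theorem 4.2** *For compatible pairs there is a 2-test that uses $K^{O(\sqrt{p\log p})}$ operations and polynomial memory.*

*Proof.* Let $h:=\varepsilon/2$ and use (4.1) with $j=1$ only. A call for $Q=[\alpha,\beta]$ fails if $\beta\notin\mathcal L$ or $\alpha+2he\notin\mathcal U$. Otherwise it returns $\beta$ if $N^1_1(Q)=\emptyset$, and it returns $\alpha+he$ if $N^2_1(Q)=\emptyset$. In the remaining case it splits $Q$ as described below. Correctness follows as in the previous proof.

For $i\in[p]$ and $\tau\in\mathbb R$, let $\xi_i(\tau)$ be the fraction of points $a\in N^1_1(Q)$ with $a_i\ge\tau$. Let $\eta_i(\tau)$ be the fraction of points $b\in N^2_1(Q)$ with $b_i\le\tau$. Let $\mu$ be the maximum of $\xi_i(a_i)\eta_i(a_i)$ over all $i\in[p]$ and $a\in N^1_1(Q)$.

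By compatibility, some index $i$ satisfies $b_i\le a_i$ for at least a $1/p$ fraction of all pairs $(a,b)\in N^1_1(Q)\times N^2_1(Q)$. Sort the points $a^1,\dots,a^r$ of $N^1_1(Q)$ by nonincreasing $i$-th component. Then $\xi_i(a^j_i)\ge j/r$, and so

$$\frac1p\le\frac1r\sum_{j=1}^r\eta_i(a^j_i)\le\frac1r\sum_{j=1}^r\min\Big\{1,\frac{\mu r}{j}\Big\}\le\int_0^1\min\Big\{1,\frac\mu x\Big\}\,dx\le\frac1{2p}+\mu\ln(2p).$$

With $\kappa:=\sqrt{2p\ln(2p)}$ this gives $\kappa^2\mu\ge1$.

Now choose $i$ and $\tau=a_i$ that attain $\mu$, and write $\mu=\xi\eta$ with $\xi=\xi_i(\tau)$ and $\eta=\eta_i(\tau)$. Since $\xi,\eta>0$, the number $\theta:=\tau-h$ lies in $(\alpha_i,\beta_i)$. We split $Q$ at $y_i=\theta$.

For $\pi(Q):=|N^1_1(Q)|\,|N^2_1(Q)|$ we obtain $\pi(Q^-)\le(1-\xi)\pi(Q)$ and $\pi(Q^+)\le(1-\eta)\pi(Q)$. Moreover,

$$(1-\xi)^\kappa+(1-\eta)^\kappa\le\frac1{1+\kappa\xi}+\frac1{1+\kappa\eta}\le1,$$

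where the last inequality is equivalent to $\kappa^2\xi\eta\ge1$. Hence the sum of $\pi(Q)^\kappa$ over the nodes of any fixed depth is at most $K^{2\kappa}$.

Every node that is split has $\pi(Q)\ge1$. The depth is at most $K$, because each step removes a point from one of the two sets. So there are $O(K^{2\kappa+1})$ nodes, and each takes $O(pK^2)$ operations. □

## 5 Optimality of the factors

All reductions use the same encoding. A *monotone system* has variables $x\in[\nu]^d$ with $\nu\ge2$, and two kinds of clauses. An *upper clause* is a disjunction of literals $x_i\le j$, and a *lower clause* is a disjunction of literals $x_i>j$. In both cases $j\in[\nu-1]$, and a variable occurs at most once per clause.

Fix an integer $\lambda\ge2$. We represent the clauses by interior points of $[0,\lambda\nu]^d$.

- For an upper clause $C$, let $a(C)_i:=\lambda j$ if $C$ contains $x_i\le j$, and $a(C)_i:=1$ if $x_i$ does not occur.
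- For a lower clause $C$, let $b(C)_i:=\lambda j$ if $C$ contains $x_i>j$, and $b(C)_i:=\lambda\nu-1$ if $x_i$ does not occur.

**Lemma 5.1** *(i) If $x$ satisfies an upper clause $C$, then $a(C)\not<\lambda x$. If it satisfies a lower clause $C$, then $\lambda(x-e)\not<b(C)$.*

*(ii) Let $l,u\in[0,\lambda\nu]^d$ with $s(l,u)>1$. Then there exists $x\in[\nu]^d$ that satisfies all upper clauses with $a(C)\not<u$ and all lower clauses with $l\not<b(C)$.*

*Proof.* For (i), $x_i\le j$ gives $\lambda x_i\le\lambda j$, and $x_i>j$ gives $\lambda(x_i-1)\ge\lambda j$.

For (ii), note that $u_i>1$ and $l_i<\lambda\nu-1$ for all $i$, and set $x_i:=\lceil u_i/\lambda\rceil$. If $u_i\le a(C)_i$, then $a(C)_i>1$. So $C$ contains a literal $x_i\le j$ with $u_i\le\lambda j$, and this literal holds. If $l_i\ge b(C)_i$, then $b(C)_i<\lambda\nu-1$. So $C$ contains a literal $x_i>j$ with $u_i>l_i\ge\lambda j$, and this literal holds. □

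Let $N^1$ consist of the points $a(C)$ and $N^2$ of the points $b(C)$. Lemmas 3.3 and 5.1 show that

$$w\ge\lambda\ \text{ if the system is satisfiable,}\qquad w\le1\ \text{ otherwise.} \tag{5.1}$$

The clique encoding in the next proof follows the idea of Chan's reduction for Klee's measure problem [3].

**Theorem 5.2** *Fix either some $\rho\in[1,2)$ and consider compatible pairs, or any $\rho\ge1$ and consider arbitrary pairs. Then there is no polynomial $\rho$-test unless $\mathrm P=\mathrm{NP}$. Under ETH there is no $\rho$-test with running time $\varphi(p)K^{o(p)}$ for any computable function $\varphi$.*

*Proof.* Deciding whether a graph on $[\nu]$ has a clique of size $q$ is NP-hard. Under ETH it cannot be done in time $\psi(q)\nu^{o(q)}$ for any computable $\psi$ [4].

For $c\in[q]$ we introduce variables $x_c,x'_c\in[\nu]$ and the lower clauses

$$(x_c>j)\vee(x'_c>\nu-j),\qquad j\in[\nu-1].$$

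They hold if and only if $x_c+x'_c\ge\nu+1$. For all $c<c'$ and all $(j,j')\in[\nu]^2$ that are not adjacent, including $j=j'$, we add the upper clause

$$(x_c\le j-1)\vee(x'_c\le\nu-j)\vee(x_{c'}\le j'-1)\vee(x'_{c'}\le\nu-j').$$

Literals with right-hand side 0 are omitted. Given the lower clauses, this clause excludes $(x_c,x_{c'})=(j,j')$. So every solution yields a clique. Conversely, a clique $x_1,\dots,x_q$ yields a solution with $x'_c=\nu+1-x_c$. The system has $2q$ variables and $O(q^2\nu^2)$ clauses.

For arbitrary pairs, choose $\lambda>\rho$ and $\varepsilon=\lambda$. By (5.1), a $\rho$-test returns a box exactly if the clique exists.

For compatible pairs, choose $\lambda=\varepsilon=2$. Add a component with index 0 and range $[0,2]$, in which all update points have the value 1. The resulting pair is compatible. A solution of the system still gives $w\ge2$, by taking $l_0=0$ and $u_0=2$. Conversely, $s(l,u)>1$ implies $l_0<1<u_0$. Then the relations $a\not<u$ and $l\not<b$ must hold in the original components, and Lemma 5.1 (ii) gives a solution. Since $2/\rho>1$, a $\rho$-test again decides the clique problem. □

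The case of arbitrary pairs is relevant to [7, Algorithm 4]. There, lower bounds of one patch are compared with upper bounds collected from all patches. The lower update points are only known not to be strictly dominated by their own patch. Any pair meets this condition for a patch whose image is a single point close to $Z$.

**Corollary 5.3** *Under ETH there is no polynomial $\rho$-test for compatible pairs, for any constant $\rho\ge1$.*

*Proof.* Consider two set families such that every member of the first meets every member of the second. They are dual unless some set meets all members of the first while its complement meets all members of the second. Under ETH, duality cannot be decided in polynomial time [13].

The existence of such a set is the satisfiability of a monotone system with $\nu=2$. Every upper clause shares a variable with every lower clause, and the two associated points both have the value $\lambda$ in that component. So the pair is compatible, and we apply (5.1) with $\varepsilon=\lambda>\rho$. □

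It remains to treat the factors between 2 and 3. We use the following standard consequence of the PCP theorem [1] and the parallel repetition theorem [15].

**Theorem 5.4** *There is a constant $\gamma>0$ with the following property. From a 3-SAT formula of size $n$ and $r\in\mathbb N$ one can construct, in time $n^{O(r)}$, a loopless graph with vertex set $W$, an alphabet $\Sigma$ with $|\Sigma|=2^{O(r)}$, and for each edge $(v,v')$ a relation in $\Sigma^2$. If the formula is satisfiable, some labeling $\sigma\colon W\to\Sigma$ satisfies all relations. Otherwise every labeling satisfies at most a $2^{-\gamma r}$ fraction of them.*

From this we build a monotone system with $\nu=2$, whose assignments we view as colorings with colors 1 and 2. An upper clause then says that a set contains color 1, and a lower clause says that a set contains color 2. Recovering a labeling from short lists of labels, as at the end of the next proof, is a technique known from the hardness of set cover [14].

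**Lemma 5.5** *From a 3-SAT formula of sufficiently large size $n$ one can construct, in time $2^{O(\log^3n)}$, a monotone system with $\nu=2$, upper clauses $\mathcal R\cup\mathcal F_2$ and lower clauses $\mathcal C\cup\mathcal F_1$ such that:*

*(i) Every clause of $\mathcal R$ shares a variable with every clause of $\mathcal C$.*

*(ii) If the formula is satisfiable, then so is the whole system.*

*(iii) If the formula is unsatisfiable, then both $\mathcal R\cup\mathcal F_1$ and $\mathcal C\cup\mathcal F_2$ are unsatisfiable.*

*Proof.* Apply Theorem 5.4 with $r=\lceil\log n\rceil$ and set

$$k:=4\lceil\log|\Sigma|\rceil+4,\qquad M:=k|W|,\qquad t:=4\lceil\log M\rceil .$$

Then $k=O(\log n)$ and $t=O(\log^2n)$. In particular, $2^{-\gamma r}<1/t^2$ for large $n$.

First, we construct a map $\chi\colon[M]^2\times\Sigma^2\to\{1,2\}$ with two properties.

(a) For every $T\subseteq[M]^2$ with $|T|=k$ and every color $c$, fewer than $t$ pairs $\omega\in\Sigma^2$ satisfy $\chi(i,j,\omega)=c$ for all $(i,j)\in T$.

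(b) For every $\omega\in\Sigma^2$, the matrix $(\chi(i,j,\omega))_{i,j}$ has a 1 in each row and a 2 in each column.

Regard the values of $\chi$ as Boolean variables. Property (a) is expressed by at most $2M^{2k}|\Sigma|^{2t}$ clauses of length $kt$. Property (b) is expressed by $2M|\Sigma|^2$ clauses of length $M$. We have $M\le2^{t/4}$, $|\Sigma|\le2^{k/4-1}$ and $M\ge k\ge4$. So the sum in Lemma 2.1 is at most

$$2^{1-2t}+\frac M2\,2^{-M/2}<1 .$$

Hence $\chi$ can be computed in time $2^{O(\log^3n)}$.

Next, we define the system. Its variables are the entries $(v,i,v',j)$ of a square matrix with row indices $(v,i)\in W\times[M]$ and column indices $(v',j)\in W\times[M]$. The clauses $\mathcal R$ say that every row contains color 1. The clauses $\mathcal C$ say that every column contains color 2. This gives (i).

A *bundle* is a set of entries $\{(v,i,v',j)\mid(i,j)\in T\}$ with fixed $v,v'\in W$ and $|T|=k$. Its *1-owner* is $v$ and its *2-owner* is $v'$. For $c\in\{1,2\}$, its *$c$-list* is

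$$\{\omega_c\mid\omega=(\omega_1,\omega_2)\in\Sigma^2,\ \chi(i,j,\omega)=c\text{ for all }(i,j)\in T\}.$$

By (a), every list has fewer than $t$ elements.

Two bundles are in *$c$-conflict* if their $c$-owners form an edge whose relation contains no pair from the product of their $c$-lists. For each $c$-conflict, $\mathcal F_c$ contains the clause that the union of the two bundles is not entirely of color $c$. There are at most $|W|^2M^{2k}$ bundles, so the construction takes time $2^{O(\log^3n)}$.

To prove (ii), let $\sigma$ satisfy all relations. Give the entry $(v,i,v',j)$ the color $\chi(i,j,(\sigma(v),\sigma(v')))$. By (b), this coloring satisfies $\mathcal R$ and $\mathcal C$. If a bundle is entirely of color $c$, then its $c$-list contains the label of its $c$-owner. Two such bundles are therefore never in $c$-conflict, and $\mathcal F_1$ and $\mathcal F_2$ hold.

To prove (iii), suppose that a coloring satisfies $\mathcal R\cup\mathcal F_1$. Fix $v\in W$ and select an entry of color 1 in each of the $M=k|W|$ rows $(v,i)$. At least $k$ of these entries have the same column vertex $v'$. Thus there is a bundle with 1-owner $v$ that is entirely of color 1. Denote its 1-list by $\Lambda_v$.

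Because $\mathcal F_1$ holds, no two of these bundles are in 1-conflict. So the relation of every edge $(v,v')$ meets $\Lambda_v\times\Lambda_{v'}$. Choose each label $\sigma(v)$ independently and uniformly from $\Lambda_v$, or arbitrarily if $\Lambda_v$ is empty. Then every relation holds with probability more than $1/t^2>2^{-\gamma r}$. By Theorem 5.4, the formula is satisfiable.

The same argument with columns, color 2 and 2-lists applies to $\mathcal C\cup\mathcal F_2$. □

**Theorem 5.6** *Fix $\rho\in[1,3)$. If there is a quasi-polynomial $\rho$-test for compatible pairs, then 3-SAT can be solved in quasi-polynomial time. In particular, no such test exists under ETH.*

*Proof.* Encode the system of Lemma 5.5 with $\lambda=3$. Add a component with index 0 and range $[0,3]$, in which the update points have the following values.

| Clauses | Points belong to | Value in component 0 |
|---|---|---|
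| $\mathcal R$ | $N^1$ | 1 |
| $\mathcal F_2$ | $N^1$ | 2 |
| $\mathcal F_1$ | $N^2$ | 1 |
| $\mathcal C$ | $N^2$ | 2 |

For $a\in N^1$ and $b\in N^2$ we have $a_0\ge b_0$, unless $a$ comes from $\mathcal R$ and $b$ from $\mathcal C$. In that case Lemma 5.5 (i) gives a component with $a_i=b_i=3$. So the pair is compatible.

If the formula is satisfiable, let $x$ solve the system. By Lemma 5.1 (i), the point $v=(0,3(x-e))$ satisfies $v\in\mathcal L$ and $v+3e\in\mathcal U$. Hence $w\ge3$.

Now let the formula be unsatisfiable, and suppose that $s(l,u)>1$ for some $l\in\mathcal L$ and $u\in\mathcal U$. Apply Lemma 5.1 (ii) to the components other than 0 to obtain a coloring $x$. Since $u_0>1$ and $l_0<2$, the coloring satisfies $\mathcal R$ and $\mathcal C$. Since $u_0-l_0>1$, we also have $l_0<1$ or $u_0>2$. In the first case $x$ satisfies $\mathcal F_1$, and in the second it satisfies $\mathcal F_2$. Both contradict Lemma 5.5 (iii). Hence $w\le1$.

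As $3/\rho>1$, a $\rho$-test with $\varepsilon=3$ returns a box exactly if the formula is satisfiable. Its input has size $2^{O(\log^3n)}$, so the total running time is quasi-polynomial in $n$. □

## 6 Computing an enclosure without lists of local bounds

We now show that the tests suffice to compute an enclosure of any prescribed width $\varepsilon$. The lists are not needed for the output either, because the update points can exchange their roles. After a shift, the attainable points serve as lower bounds and the points of $N^2$ serve as upper bounds.

Put $\delta:=\varepsilon/2$. After enlarging $B$, we assume that $z+\delta e\le f(x)\le Z-\delta e$ for all $x\in S$. In view of Theorem 5.2 we avoid tests on the patch level. Unlike HyPaD, the following algorithm therefore solves scalarizations of (MOMICP) itself.

**Algorithm 2** Enclosure algorithm based on a $\rho$-test

```
Input:  Quality ε > 0, initial box B, a ρ-test for compatible pairs
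Output: Lower and upper bound sets L, U
 1: procedure Enclose(ε, B)
 2:     Initialize δ = ε/2, N¹ = ∅, N² = ∅
 3:     while the ρ-test with tolerance δ returns a pair (l, u) do
 4:         Set y = (l + u)/2
 5:         Solve min{t : f(x) ≤ y + te, x ∈ S} with optimal solution (x*, t*)
 6:         if t* ≤ 0 then add f(x*) to N¹ else add y to N²
 7:     end while
 8:     return L = {a − δe : a ∈ N¹} and U = {b + δe : b ∈ N²}
 9: end procedure
```

**Theorem 6.1** *Algorithm 2 stops after at most $\operatorname{vol}(B)(4\rho/\varepsilon)^p$ subproblems. Its output defines an enclosure of $\mathcal N$ of width at most $\varepsilon$, with one bound per solved subproblem. Let $K$ be the number of these subproblems. The work apart from solving them is $p\,K^{O(\log^2K)}$ with the test of Theorem 4.1, and $K^{O(\sqrt{p\log p})}$ with the test of Theorem 4.2.*

*Proof.* The point $y$ lies in $\operatorname{int}(B)$, and $t^*>0$ implies $y\notin f(S)+\mathbb R^p_+$. So (3.1) holds throughout, and the pair stays compatible.

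Finiteness follows from a volume argument as in [7, Theorem 4.1]. Before line 6, the box $[l,u]$ is contained in $\mathcal L\cap\mathcal U$. Afterwards, the interior of $[y,u]$ or of $[l,y]$ is disjoint from $\mathcal L\cap\mathcal U$. Both boxes have volume at least $(\delta/(2\rho))^p$, and $\mathcal L\cap\mathcal U$ never grows. This bounds the number of subproblems and shows that each of them adds a new point. The test is called $K+1$ times, which gives the bounds on the work.

At termination we have $w<\delta$. Let $\bar y\in\mathcal N$. Then $\bar y\in\mathcal L\cap\mathcal U$ by (3.1), and $\bar y\pm\delta e\in B$. Lemma 3.3 gives $\bar y+\delta e\notin\mathcal U$ and $\bar y-\delta e\notin\mathcal L$. Hence there exist $a\in N^1$ and $b\in N^2$ with

$$a-\delta e<\bar y<b+\delta e .$$

So $L$ and $U$ define an enclosure. Finally, compatibility gives

$$s(a-\delta e,\,b+\delta e)=\min_i(b_i-a_i)+2\delta\le\varepsilon$$

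for all $a\in N^1$ and $b\in N^2$. □

These are worst-case results on the bookkeeping, and we have not tested the algorithms numerically. The number $K$ of subproblems can itself be exponential in $p$, and for small $p$ the explicit lists are short. The lower bounds concern tests that handle every admissible pair of update points. We do not claim that HyPaD generates the hard pairs.

It remains open whether the exponents $\sqrt{p\log p}$ and $\log^2K$ can be reduced, and whether the factors in $[2,3)$ are NP-hard under polynomial reductions.
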